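# Swap Regret in Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with known, mixing dynamics and adversarial rewards, regret of order $\sqrt T$ against the best stationary policy is attainable however many states there are. We ask whether the same holds for swap regret, where the agent is compared with its own behavior after the actions in each state are replaced according to a fixed rule. Let $\tau$ be the mixing time, let $p=\max\{2,\tau\ln|A|\}$, and let $N=\min\{|S|,T\}$. We prove that the minimax swap regret is $\sqrt T\,N^{1/2-1/p}$, up to factors polynomial in $\tau$, $|A|$, and $\ln T$. Bounds free of the number of states therefore exist, but the best one has order $T^{1-1/p}$: the mixing time enters the exponent. We also give a polynomial-time algorithm with a nearly optimal exponent.

*Key words:* Markov decision process; swap regret; mixing time; minimax rate

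## 1. Introduction.

In an online MDP the transition law is fixed and known, and an adversary picks a new reward function at every step. Even-Dar, Kakade, and Mansour [8] showed that, when all policies mix in time $\tau$, an agent can come within $O(\tau^2\sqrt{T\ln|A|})$ of the total reward of the best stationary policy. The number of states does not appear in this bound.

In the stateless experts problem, a stronger guarantee is available at the same rate in $T$. The agent can ensure that no rule of the form "whenever you played $a$, you should have played $\phi(a)$" would have helped much. This is swap regret (Blum and Mansour [2]).

We ask whether these two guarantees can be had together. Put
$$p=\max\{2,\ \tau\ln|A|\},\qquad N=\min\{|S|,T\}.$$
We show that the minimax swap regret is
$$\sqrt T\;N^{1/2-1/p}$$
up to factors polynomial in $\tau$, $|A|$, and $\ln T$ (Theorems 5.1 and 6.1). Thus the state-free rate $\sqrt T$ survives, up to logarithms, exactly when $\tau\ln|A|\le2$. Past this threshold the best state-free rate is $T^{1-1/(\tau\ln|A|)}$. For two actions and $\tau=10$, this is about $T^{0.856}$.

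The algorithm behind Theorem 5.1 is not efficient. In polynomial time we obtain the state-free rate $T^{1-1/(\tau\ln|A|+2)}$ in general, and the optimal state-free rate when mixing is caused by random restarts (Theorem 4.1).

### 1.1. Swap regret: Motivation.

Consider inventory control with changing prices, one of the applications in [8]. An auditor may observe that whenever the stock was $s$ and the manager ordered $a$ items, she should have ordered $b$. The amended behavior leads to different stock levels, at which the manager's rules are consulted and amended again. Small swap regret means that no such list of amendments improves the profit substantially. It implies small regret in the usual sense, because an amendment may ignore $a$.

One might try placing a no-swap-regret algorithm in every state and feeding it $Q$-values, following [8]. However, small local swap regret does not imply small global swap regret.

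For example, take states $o,1,2$ and actions $1,2$. The process starts at $o$ and returns there with probability $1/2$ at each step. Otherwise action $i$ leads from $o$ to state $i$, and states $1$ and $2$ stay put. All rewards are $1/2$, except that action $2$ in state $2$ pays $0$ in the first half of the horizon and $1$ in the second. Suppose the agent always plays action $1$, except at $o$ during the second half. Its $Q$-values are the rewards minus $1/2$, so its swap regret is zero in each state. Yet it visits state $2$ only in the second half, and swapping there gains $\Omega(T)$.

The difficulty is that the state records the agent's past actions, and these can reveal the time. The last $j$ actions can distinguish $|A|^j$ periods, and the record survives with probability $e^{-j/\tau}$. Fitting each period separately suggests a gain of $e^{-j/\tau}\sqrt{|A|^jT}$. Maximizing over $|A|^j\le N$ gives our rate. We prove that an adversary can force every algorithm to reveal the time in this way or suffer comparable regret, and that it can do essentially no more.

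### 1.2. Related work.

Later work on the model of [8] sharpened the dependence on $\tau$ and treated bandit feedback (Neu et al. [13], Cardoso et al. [3]). Abbasi-Yadkori et al. [1] let the transitions change as well. These papers compare the agent with fixed policies.

The closest work is that of Erez et al. [7], who study statewise swaps in episodic Markov games. Their guarantees assume that all players run the same algorithm, and they grow polynomially with the number of states. In extensive-form games, Farina et al. [9] and Morrill et al. [12] control related deviations against an adversary, with bounds that grow with the game tree. Morrill et al. weight local regrets by the probability that a deviation reaches a decision point, using the time-selection functions of [2]. We use that idea too.

Dagan et al. [6] and Peng and Rubinstein [15] give general reductions from swap regret to external regret in stateless problems. Without polynomial dependence on the number of strategies, these save only logarithmic factors over $T$. Their lower bounds use nested time intervals, as ours does. We know of no earlier state-free swap regret bound with a polynomial saving in $T$ for online MDPs, and of no lower bound excluding the rate $\sqrt T$.

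Our upper bounds borrow several tools:

- the balance equations of Hart and Mas-Colell [10];
- the product update of Cesa-Bianchi et al. [5];
- interleaving to handle delayed feedback (Weinberger and Ordentlich [16]);
- trajectory trees (Kearns et al. [11]);
- kernel splitting in the style of Nummelin [14];
- chaining (see Cesa-Bianchi and Lugosi [4]).

The main new ingredients are the sketch of Lemma 5.1 and the forcing argument of Section 6.

## 2. The model.

There are finite sets $S$ and $A$ of states and actions, known transition distributions $P_{s,a}$, an initial distribution $d_1$, and rewards $r_1,\dots,r_T:S\times A\to[0,1]$. We assume $|S|,|A|,T\ge2$. As in [8], an algorithm $\mathcal A$ maps $r_1,\dots,r_{t-1}$ to a randomized policy $\pi_t(a\mid s)$, which is used at step $t$. We write $V(\pi_1,\dots,\pi_T)$ for the expected total reward, without dividing by $T$.

A *swap function* is a map $\phi:S\times A\to A$. In state $s$, the policy $\phi\diamond\pi$ draws $a\sim\pi(\cdot\mid s)$ and plays $\phi(s,a)$. Define
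$$\operatorname{Gain}(\phi)=V(\phi\diamond\pi_1,\dots,\phi\diamond\pi_T)-V(\pi_1,\dots,\pi_T).$$
The *swap regret* of $\mathcal A$ is
$$\mathcal R(\mathcal A)=\max_{r_1,\dots,r_T}\ \max_\phi\ \operatorname{Gain}(\phi).$$
When $\phi$ is fixed, we write $\sigma_t=\phi\diamond\pi_t$, and $d_t^\phi$ is the state distribution at time $t$ under $\sigma_1,\sigma_2,\dots$.

Distributions are row vectors. For a kernel $\Gamma=(\Gamma_{s,a})$ and a policy $\pi$, let $\Gamma^\pi$ be the matrix with rows $\sum_a\pi(a\mid s)\Gamma_{s,a}$. For a policy sequence $(\sigma_t)$, put
$$\Gamma^{[u,t)}=\Gamma^{\sigma_u}\cdots\Gamma^{\sigma_{t-1}},$$
which is the identity if $u=t$. We also write $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$ and $\operatorname{sp}(f)=\max f-\min f$. The notation $\widetilde O$ hides powers of $\ln(\tau|A|T)$ and never hides a dependence on $|S|$.

### 2.1. Mixing time.

Let $\tau\ge1$ and $\gamma=e^{-1/\tau}$. We assume the mixing inequality of [8]: for all policies $\pi$ and distributions $d,d'$,
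$$\|dP^\pi-d'P^\pi\|_1\le\gamma\|d-d'\|_1.\tag{1}$$
It implies $\operatorname{sp}(P^\pi f)\le\gamma\operatorname{sp}(f)$. We will often use
$$\frac1{1-\gamma}\le2\tau,\qquad \gamma^{-p}=\max\{\gamma^{-2},|A|\}.$$

Set $D=\lceil\tau\ln T\rceil+1$. The value of an action under the policies that the algorithm goes on to use is
$$Q_t(s,a)=r_t(s,a)+\sum_{i=1}^{T-t}P_{s,a}P^{\pi_{t+1}}\cdots P^{\pi_{t+i-1}}\,r_{t+i}(\cdot,\pi_{t+i}).$$
Let $\bar Q_t$ be the same expression with the terms $i\ge D$ omitted. It is known before step $t+D$. Define
$$\rho_t(s,a,b)=\pi_t(a\mid s)\big(\bar Q_t(s,b)-\bar Q_t(s,a)\big).$$
For any array $e(s,a,b)$, put $e^\phi(s)=\sum_a e(s,a,\phi(s,a))$. Our first lemma is a time-varying form of the performance difference identity [8, Lemma 4.1].

**Lemma 2.1.** *We have $\operatorname{sp}(\bar Q_t)\le3\tau$, and for every $\phi$,*
$$\operatorname{Gain}(\phi)\le\sum_{t=1}^T\langle d_t^\phi,\rho_t^\phi\rangle+2\tau.$$

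*Proof.* The $i$th summand of $Q_t$ has span at most $\gamma^{i-1}$. Hence $\operatorname{sp}(\bar Q_t)\le1+2\tau\le3\tau$ and $\operatorname{sp}(Q_t-\bar Q_t)\le2\tau\gamma^{D-1}\le2\tau/T$.

Let $v_t=Q_t(\cdot,\pi_t)$ and $v_{T+1}=0$. Then $Q_t(s,a)=r_t(s,a)+P_{s,a}v_{t+1}$, so
$$\langle d_t^\phi,Q_t(\cdot,\sigma_t)-Q_t(\cdot,\pi_t)\rangle=\langle d_t^\phi,r_t(\cdot,\sigma_t)\rangle+\langle d_{t+1}^\phi,v_{t+1}\rangle-\langle d_t^\phi,v_t\rangle.$$
The right side sums over $t$ to $\operatorname{Gain}(\phi)$. Replacing $Q_t$ by $\bar Q_t$ changes the sum of the left sides by at most $2\tau$. □

Assumption (1) does not say that the process ever restarts from a fixed distribution. It does give the following substitute.

**Lemma 2.2.** *There are a distribution $\nu$ and a decomposition $P_{s,a}=C_{s,a}+\gamma R_{s,a}$ in which $R_{s,a}$ is a distribution, $C_{s,a}$ has mass $1-\gamma$, and $0\le C_{s,a}\le2\nu$.*

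*Proof.* Fix distinct states $y,y'$ and an action $b$, and let $\nu=(P_{y,b}+P_{y',b})/2$. Given $(s,a)$, one of the two states, say $y$, differs from $s$. Apply (1) to the point masses at $s$ and $y$, with a policy that plays $a$ at $s$ and $b$ at $y$. This shows that the entrywise minimum of $P_{s,a}$ and $P_{y,b}$ has mass at least $1-\gamma$. Scale it to have mass exactly $1-\gamma$, and call the result $C_{s,a}$. □

Put $\beta_t=d_{t-1}^\phi C^{\sigma_{t-1}}$. Then $d_t^\phi=\beta_t+\gamma d_{t-1}^\phi R^{\sigma_{t-1}}$. Iterating gives, for $J\ge0$ and $t\ge J+2$,
$$d_t^\phi=\sum_{k=0}^J\gamma^k\beta_{t-k}R^{[t-k,t)}+\gamma^{J+1}d_{t-J-1}^\phi R^{[t-J-1,t)}.\tag{2}$$

We say that the MDP *restarts* if there is such a decomposition with $C_{s,a}=(1-\gamma)\nu$ for all $s,a$. In that case $\beta_t=(1-\gamma)\nu$. In general $\beta_t$ depends on $\phi$ and on all earlier policies.

## 3. Expert algorithms with signed weights.

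Lemma 2.1 asks for small local regret under the weights $d_t^\phi$, for all $\phi$ at once. We will split these weights into simpler pieces, some of which have negative entries. This section gives an algorithm that controls such pieces.

A *test* is a rule that computes a real array $c_t(s,a,b)$ from $\pi_1,\dots,\pi_{t-1}$. Its size at time $t$ is
$$\|c_t\|=\sum_s\max_a\sum_b|c_t(s,a,b)|.$$
The algorithm receives $G$ finite groups of tests. Group $g$ comes with a prior distribution $q_g$ and numbers $K_g\ge2$ and $U_g>0$. Put $\eta_g=\sqrt{D\ln(GK_g)/(2U_g)}$. For a test $i$ in group $g$, let
$$\bar c_t^{\,i}=\eta_g\,c_t^i\;\mathbf 1\{\eta_g\|c_t^i\|\le1/2\}.$$

**Algorithm 1 (Balance).** At each step $t$:

1. Give test $i$ of group $g$ the weight
$$W_t(i)=\frac{q_g(i)}G\prod_{\substack{u<t\\ u\equiv t\ (\mathrm{mod}\ D)}}\big(1+\langle\bar c_u^{\,i},e_u\rangle\big).$$
Set $\lambda_t=\sum_iW_t(i)\,\bar c_t^{\,i}$ and $\lambda_t^+=\max\{\lambda_t,0\}$.

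2. In each state $s$, use a distribution $\pi_t(\cdot\mid s)$ such that, for all $b$,
$$\sum_a\pi_t(a\mid s)\lambda_t^+(s,a,b)=\pi_t(b\mid s)\sum_a\lambda_t^+(s,b,a).$$

3. Once $\bar Q_t$ is known, set
$$e_t(s,a,b)=\frac{\rho_t(s,a,b)}{6\tau}+\frac{\pi_t(a\mid s)}2\,\mathbf 1\{\lambda_t(s,a,b)<0\}.$$

Step 1 uses $e_u$ only for $u\le t-D$, so it can be carried out online. Step 2 asks for a stationary distribution of a finite continuous-time Markov chain, which always exists. By Lemma 2.1, $|e_t(s,a,b)|\le\pi_t(a\mid s)$. Therefore
$$|e_t^\phi(s)|\le1,\qquad|\langle c_t,e_t\rangle|\le\|c_t\|.\tag{3}$$

**Proposition 3.1.** *For every reward sequence, Balance has the following properties.*

*(a) For every $\phi$, $\operatorname{Gain}(\phi)\le6\tau\sum_t\langle d_t^\phi,e_t^\phi\rangle+2\tau$.*

*(b) If $q$ is a distribution on group $g$ with $q\le K_gq_g$ and $\sum_t\mathrm E_q\|c_t\|^2\le U_g$, then*
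$$\sum_t\mathrm E_q\langle c_t,e_t\rangle\le3\sqrt{U_g\min\{T,\ D\ln(GK_g)\}}.$$

*Proof.* Part (a) follows from Lemma 2.1 and $\rho_t\le6\tau e_t$.

For (b), step 2 gives $\langle\lambda_t^+,\rho_t\rangle=0$. Where $\lambda_t\ge0$ we have $e_t=\rho_t/(6\tau)$, and where $\lambda_t<0$ we have $e_t\ge0$. Hence $\langle\lambda_t,e_t\rangle\le0$. In each residue class modulo $D$, the total weight therefore starts at $1$ and never increases.

Write $x_t=\langle\bar c_t,e_t\rangle\in[-1/2,1/2]$. For each residue class we obtain $\mathrm E_q\prod_t(1+x_t)\le GK_g$. Applying Jensen's inequality and summing over the classes gives
$$\sum_{t=1}^T\mathrm E_q\ln(1+x_t)\le D\ln(GK_g).$$
Next,
$$\langle c_t,e_t\rangle\le\frac{\ln(1+x_t)}{\eta_g}+2\eta_g\|c_t\|^2.$$
If $\eta_g\|c_t\|\le1/2$, this follows from $x\le\ln(1+x)+x^2$. Otherwise $x_t=0$ and $\|c_t\|\le2\eta_g\|c_t\|^2$.

The sum in (b) is thus at most $D\ln(GK_g)/\eta_g+2\eta_gU_g\le3\sqrt{U_gD\ln(GK_g)}$. By (3) and the Cauchy–Schwarz inequality, it is also at most $\sqrt{TU_g}$. □

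## 4. Swap regret: An efficient algorithm.

**Theorem 4.1.** *Let $\delta\in(0,1)$. There is a randomized procedure that, given the MDP, $\tau$, and $T$, constructs an algorithm $\mathcal A$ which with probability at least $1-\delta$ satisfies*
$$\mathcal R(\mathcal A)=\widetilde O\big(\tau^{3/2}|A|\;T^{1-1/(\tau\ln|A|+2)}\big).$$
*If the MDP restarts, the bound can be improved to $\widetilde O(\tau^{3/2}|A|\,T^{1-1/p})$. The procedure and the algorithm use a number of arithmetic operations polynomial in $|S|$, $|A|$, $T$, and $\ln(1/\delta)$.*

The tests come from trajectory trees. A *$\Gamma$-tree of depth $k$* is a complete $|A|$-ary tree whose nodes carry random states as labels. The root label is drawn from $\nu$. The $a$th child of a node labeled $s$ receives an independent label drawn from $\Gamma_{s,a}$. The tree has at most $2|A|^k$ nodes.

Given a tree $\mathcal T$ and policies $\sigma_{t-k},\dots,\sigma_{t-1}$, walk down from the root, choosing each child by applying the next policy to the current label. Let $\mathcal T[t-k,t)$ be the distribution of the final label. It depends on the policies only at the labels of $\mathcal T$. Its expectation, given root label $x$, is row $x$ of $\Gamma^{[t-k,t)}$.

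**Lemma 4.1.** *Let $\Gamma$ be a stochastic kernel and $J=\lfloor\log_{|A|}T\rfloor$. In polynomial time one can sample tests such that, with probability at least $1-\delta$, Balance satisfies*
$$\sum_{t\ge J+2}\langle\nu\Gamma^{[t-k,t)},e_t^\phi\rangle=\widetilde O\Big(|A|\sqrt{\tau|A|^kT}\Big)$$
*as an upper bound, simultaneously for all reward sequences, all $\phi$, and all $k\le J$.*

*Proof.* For each $k\le J$, sample
$$n=\Big\lceil2T\ln\big((J+1)2^{|S|}|A|^{J|S|}/\delta\big)\Big\rceil$$
independent $\Gamma$-trees of depth $k$. Apply Hoeffding's inequality, with a union bound over $k$, over sequences of $k$ deterministic policies, and over vectors in $\{-1,1\}^S$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_{\mathcal T}\mathcal T[t-k,t)-\nu\Gamma^{[t-k,t)}\Big\|_1\le T^{-1/2}\tag{4}$$
for all such sequences. Both distributions are affine in each policy separately, so (4) extends to randomized policies.

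Group $k$ has one test for each sampled tree of depth $k$ and each pair of action sequences $(a_0,\dots,a_k)$ and $(b_0,\dots,b_k)$. Let $s_0,\dots,s_k$ be the labels along the path $b_0,\dots,b_{k-1}$. For $t\ge J+2$, the only nonzero entry of the test is
$$c_t(s_k,a_k,b_k)=\prod_{i<k}\pi_{t-k+i}(a_i\mid s_i).$$
For earlier $t$ the test is zero. Use the uniform prior, $K_k=|A|^{k+1}$, and $U_k=T|A|^{-k}$. Each group has at most $n|A|^2T^2$ tests.

Fix $\phi$. Let $q$ choose the tree and $a_0,\dots,a_k$ uniformly, and set $b_i=\phi(s_i,a_i)$ successively. Then $q\le K_kq_k$. For each tree, the displayed products sum to $1$ over $a_0,\dots,a_{k-1}$. Hence $\mathrm E_q\|c_t\|^2\le\mathrm E_q\|c_t\|\le|A|^{-k}$. For $t\ge J+2$ we also have
$$\Big\langle\frac1n\sum_{\mathcal T}\mathcal T[t-k,t),\,e_t^\phi\Big\rangle=|A|^{k+1}\,\mathrm E_q\langle c_t,e_t\rangle.$$
By (3), (4), and Proposition 3.1(b), the sum in the lemma is at most
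$$\sqrt T+3|A|\sqrt{|A|^kTD\ln\big((J+1)|A|^{J+1}\big)}.\qquad\square$$

*Proof of Theorem 4.1.* For the general bound, apply Lemma 4.1 with $\Gamma=P$. By (1), $\|d_t^\phi-\nu P^{[t-k,t)}\|_1\le2\gamma^k$. Proposition 3.1(a) gives
$$\operatorname{Gain}(\phi)\le\widetilde O\Big(\tau^{3/2}|A|\sqrt{|A|^kT}+\tau\gamma^kT\Big).$$
Take $k=\lfloor\tau\ln T/(\tau\ln|A|+2)\rfloor$, which is at most $J$.

If the MDP restarts, apply the lemma with $\Gamma=R$ and use (2) with $\beta_t=(1-\gamma)\nu$. The remainder in (2) has mass $\gamma^{J+1}\le T^{-1/p}$. Each $k\le J$ satisfies $\gamma^k|A|^{k/2}\le T^{1/2-1/p}$. Summing over these $O(\ln T)$ values of $k$ proves the second bound. □

## 5. Swap regret: The optimal rate.

**Theorem 5.1.** *For every MDP satisfying (1) and every $T$, there is an algorithm with*
$$\mathcal R(\mathcal A)=\widetilde O\Big(\tau^{7/2}\sqrt{|A|T}\;N^{1/2-1/p}\Big).$$

### 5.1. The analysis.

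The obstacle is the dependence of $\beta_t$ on $\phi$ in (2). We first show that an expectation under $d_t^\phi$ can be estimated to accuracy $\varepsilon$ by reading $\phi$ at about $\varepsilon^{-p}$ random states. These states are chosen before any policy is known. We then use the differences between successive estimates as tests.

**Lemma 5.1 (Sketch).** *For every $j\ge0$ there is a random seed $\omega$, with finitely many values, that determines a set $B_\omega$ of at most $4(j+1)^3\gamma^{-pj}$ states. The seed assigns to each policy sequence $\sigma_0,\dots,\sigma_{j-1}$ a distribution $\hat d$ on $B_\omega$, which depends only on the restrictions of the policies to $B_\omega$. For every fixed policy sequence, distribution $d$, and function $f:S\to[-1,1]$,*
$$\Big(\mathrm E_\omega\big\langle\hat d-dP^{[0,j)},f\big\rangle^2\Big)^{1/2}\le10\gamma^j.$$

*Proof.* Let $n_k=\lceil(j+1)\gamma^{-2(j-k)}\rceil$. The seed consists of independent families $\mathcal F_{i,k}$, for $0\le k\le i\le j$. The family $\mathcal F_{i,k}$ contains $n_k$ independent $R$-trees of depth $k$. Let $B_\omega$ be the set of all their labels. Each family has at most
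$$4(j+1)\gamma^{-2(j-k)}|A|^k\le4(j+1)\gamma^{-pj}$$
nodes, which gives the bound on $|B_\omega|$.

Write $x_{\mathcal T}$ for the root label of $\mathcal T$. Starting from $\hat\beta_0=\nu$, define for $i=0,\dots,j$
$$z_i=\sum_{k=0}^i\frac{\gamma^k}{n_k}\sum_{\mathcal T\in\mathcal F_{i,k}}\frac{\hat\beta_{i-k}(x_{\mathcal T})}{\nu(x_{\mathcal T})}\,\mathcal T[i-k,i),\qquad\hat d_i=\frac{z_i}{\|z_i\|_1},$$
and, for $i<j$, put $\hat\beta_{i+1}=\hat d_iC^{\sigma_i}$. If $z_i=0$, let $\hat d_i$ be the point mass at the root label of the first tree. The output is $\hat d=\hat d_j$. This computation reads the policies only on $B_\omega$, and $0\le\hat\beta_i\le2\nu$ for every $i$.

For the analysis, define
$$\tilde d_i=\sum_{k=0}^i\gamma^k\hat\beta_{i-k}R^{[i-k,i)}.$$
Then $\tilde d_0=\nu$ and
$$\tilde d_{i+1}=\hat d_iC^{\sigma_i}+\gamma\tilde d_iR^{\sigma_i}=\tilde d_iP^{\sigma_i}+(\hat d_i-\tilde d_i)C^{\sigma_i}.\tag{5}$$
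The first expression shows that every $\tilde d_i$ is a distribution.

Condition on the families whose first index is less than $i$. This fixes $\hat\beta_0,\dots,\hat\beta_i$, and $z_i$ has conditional mean $\tilde d_i$. If $\|f\|_\infty\le1$, then $\langle z_i,f\rangle$ is a sum of independent terms, and each term from $\mathcal F_{i,k}$ has absolute value at most $2\gamma^k/n_k$. Its conditional variance is therefore at most
$$\sum_{k\le i}4\gamma^{2k}/n_k\le4\gamma^{2j}.$$
The normalization error is $\|\hat d_i-z_i\|_1=|\langle z_i-\tilde d_i,\mathbf 1\rangle|$, to which the same variance bound applies. Thus, for every nonrandom $f$,
$$\big(\mathrm E\langle\hat d_i-\tilde d_i,f\rangle^2\big)^{1/2}\le4\gamma^j\|f\|_\infty.\tag{6}$$
Since $\hat d_i-\tilde d_i$ has total mass zero, we may replace $\|f\|_\infty$ in (6) by $\operatorname{sp}(f)/2$.

Unrolling (5) gives
$$\hat d_j-\nu P^{[0,j)}=(\hat d_j-\tilde d_j)+\sum_{i<j}(\hat d_i-\tilde d_i)\,C^{\sigma_i}P^{[i+1,j)}.$$
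For $\|f\|_\infty\le1$, the nonrandom function $C^{\sigma_i}P^{[i+1,j)}f$ has span at most $2(1-\gamma)\gamma^{j-1-i}$. By (6) and Minkowski's inequality, the inner product of the left side with $f$ has root mean square at most
$$4\gamma^j\Big(1+(1-\gamma)\sum_{i<j}\gamma^{j-1-i}\Big)\le8\gamma^j.$$
Finally, $\|(\nu-d)P^{[0,j)}\|_1\le2\gamma^j$. □

*Proof of Theorem 5.1.* We run Balance with groups indexed by pairs $(j,k)\in\{0,\dots,D\}^2$, so $G=(D+1)^2$. The tests are indexed by seeds, and the algorithm sums over all seed values. In particular, its policies do not depend on a sampled seed.

**Estimating the density of $\beta_u$.** Fix $\phi$. For $x$ with $\nu(x)>0$, write
$$h_u(x)=\frac{\beta_u(x)}{\nu(x)}=\langle d_{u-1}^\phi,f_{u,x}\rangle,\qquad f_{u,x}(s)=\frac{C^{\sigma_{u-1}}(s,x)}{\nu(x)}\in[0,2].$$
Let $\omega=(\omega_0,\dots,\omega_D)$ consist of independent seeds from Lemma 5.1, where $\omega_j$ has parameter $j$. Apply $\omega_j$ to the $j$ policies $\sigma_{u-1-j},\dots,\sigma_{u-2}$ to obtain $\hat d$, and put $\hat h_u^j(x)=\langle\hat d,f_{u,x}\rangle$. Set $\hat h_u^{-1}=0$.

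The number $\hat h_u^j(x)$ depends on $\phi$ only through its restriction to $B_{\omega_j}\times A$. Lemma 5.1, applied to $f_{u,x}-1$, gives the first of the bounds
$$\mathrm E_\omega\big(\hat h_u^j(x)-h_u(x)\big)^2\le(10\gamma^j)^2,\qquad\mathrm E_\omega\big(\hat h_u^j(x)-\hat h_u^{j-1}(x)\big)^2\le(40\gamma^j)^2.\tag{7}$$
The second follows from $1+1/\gamma<4$ when $j\ge1$, and from $0\le\hat h_u^0\le2$ when $j=0$.

**The tests.** Let $\mathcal T$ be an $R$-tree of depth $k$, independent of $\omega$, with root label $x$. For $t\ge2D+2$ define
$$c_t^{j,k}(s,a,b)=\gamma^k\big(\hat h_{t-k}^j(x)-\hat h_{t-k}^{j-1}(x)\big)\;\mathcal T[t-k,t)(s)\;\mathbf 1\{b=\phi(s,a)\}.$$
For earlier $t$, set $c_t^{j,k}=0$. This array uses only $\pi_1,\dots,\pi_{t-1}$.

The array reads $\phi$ only at states in the set $B$ consisting of $B_{\omega_j}$, $B_{\omega_{j-1}}$ (if $j\ge1$), and the labels of $\mathcal T$. With $m=\max\{j,k\}$,
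$$|B|\le M_m:=\min\{|S|,\ 10(m+1)^3\gamma^{-pm}\}.$$
Group $(j,k)$ contains one test for each triple $(\omega,\mathcal T,\psi)$, where $\psi:B\times A\to A$ plays the role of $\phi$. The prior draws $(\omega,\mathcal T)$ from its law and then draws $\psi$ uniformly. Set
$$K_{j,k}=|A|^{|A|M_m},\qquad U_{j,k}=1600\,\gamma^{2(j+k)}T.$$

**Bounding one group.** Given $\phi$, let $q$ draw $(\omega,\mathcal T)$ from its law and take $\psi$ to be the restriction of $\phi$. Then $q$ is at most $K_{j,k}$ times the prior. Also,
$$\|c_t^{j,k}\|=\gamma^k\,\big|\hat h_{t-k}^j(x)-\hat h_{t-k}^{j-1}(x)\big|$$
for $t\ge2D+2$, so (7) verifies the remaining hypothesis of Proposition 3.1(b). With $\kappa=\ln G+|A|\ln|A|$, we obtain
$$\sum_t\mathrm E\langle c_t^{j,k},e_t\rangle\le120\,\gamma^{j+k}\sqrt{TD\kappa\min\{T,M_m\}}.\tag{8}$$

We claim that
$$\gamma^m\sqrt{\min\{T,M_m\}}\le4(1+\log_2N)^{3/2}N^{1/2-1/p}.\tag{9}$$
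If $\gamma^{-pm}\le N$, then $m\le\log_2N$ and $\gamma^m\gamma^{-pm/2}=(\gamma^{-pm})^{1/2-1/p}\le N^{1/2-1/p}$. Otherwise $\gamma^m\le N^{-1/p}$, and we use $\min\{T,M_m\}\le N$. This proves (9).

**Summing the groups.** For $t\ge2D+2$, the sum over $j$ telescopes:
$$\sum_{j,k}\mathrm E\langle c_t^{j,k},e_t\rangle=\sum_{k=0}^D\gamma^k\,\mathrm E\Big[\hat h_{t-k}^D(x)\,\big\langle\mathcal T[t-k,t),e_t^\phi\big\rangle\Big].$$
By (3) and (7), replacing $\hat h^D$ by $h$ changes the right side by at most $20\tau\gamma^D$. After the replacement, it equals
$$\sum_{k=0}^D\gamma^k\big\langle\beta_{t-k}R^{[t-k,t)},e_t^\phi\big\rangle.$$
By (2), this is within $\gamma^{D+1}$ of $\langle d_t^\phi,e_t^\phi\rangle$. Since $\gamma^D\le1/T$,
$$\sum_{t=1}^T\langle d_t^\phi,e_t^\phi\rangle\le\sum_{j,k}\sum_t\mathrm E\langle c_t^{j,k},e_t\rangle+2D+20\tau+2.$$
Now use (8), (9), and $\sum_{j,k}\gamma^{\min\{j,k\}}\le4\tau(D+1)$. The right side is at most $\widetilde O(\tau^{5/2}\sqrt{|A|T}\,N^{1/2-1/p})$. Proposition 3.1(a) completes the proof. □

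## 6. Swap regret: The lower bound.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\tau\ge1$, let $|A|,n,T\ge2$, and put $N=\min\{n,T\}$. There is an MDP with at most $n$ states, which restarts and satisfies (1), on which every algorithm has*
$$\mathcal R(\mathcal A)\ge\frac{c_0}{\tau|A|^{3/2}\ln^3N}\,\sqrt T\,N^{1/2-1/p}.$$

**The MDP.** Identify $A$ with $\{1,\dots,|A|\}$, and fix $J\ge0$ with $2|A|^J\le N$. The states are the nodes of a complete $|A|$-ary tree with levels $0,\dots,J$, together with a sink. There are at most $2|A|^J$ states.

Every transition goes to the root with probability $1-\gamma$. Otherwise, action $a$ leads from an internal node $u$ to its child $ua$, and every action leads from a leaf or the sink to the sink. Initially the root has probability $1-\gamma$ and the sink has probability $\gamma$.

The root thus has probability $1-\gamma$ at all times, under all policies. Call the mass at the root at time $c$ *cohort $c$*. For a node $u=a_0\cdots a_{j-1}$ of level $j$, define
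$$w_c(u)=\prod_{i<j}\pi_{c+i}(a_i\mid a_0\cdots a_{i-1}).$$
The probability of being at $u$ at time $c+j$ is $(1-\gamma)\gamma^jw_c(u)$.

**The rewards.** We will choose functions $y_t:S\times A\to[-1,0]$ and set
$$r_t(s,a)=\tfrac12+\tfrac12\big(y_t(s,a)-y_t(s,\pi_t)\big).$$
This defines a reward sequence recursively, because $\pi_t$ is determined by the earlier rewards. For a node $u$ of level $j$, its *local regret* is
$$\Lambda_u=\max_{\psi:A\to A}\sum_cw_c(u)\sum_a\pi_{c+j}(a\mid u)\big(y_{c+j}(u,\psi(a))-y_{c+j}(u,a)\big)\ \ge0.$$
Its *running value* is the same maximum with the sum restricted to the cohorts processed so far.

Let $m=\lfloor T/(2|A|^J)\rfloor\ge1$ and $T_0=m|A|^J$. Then $T_0+J\le T$. Assign the cohorts $\{1,\dots,T_0\}$ to the root. Recursively divide the interval $I_u$ of each internal node into equal consecutive intervals $I_{u1},I_{u2},\dots$. Each leaf receives $m$ cohorts. Put
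$$\varepsilon=\frac1{8(J+1)},\qquad\theta=\frac{\varepsilon^2}{|A|}.$$
All values of $y_t$ are zero, with two exceptions.

- At an internal node $u$ of level $j$, for $c\in I_{ui}$, set
$$y_{c+j}(u,a)=\begin{cases}-1,&a<i,\\0,&a=i,\\-\varepsilon,&a>i.\end{cases}$$
As soon as the running value of $\Lambda_u$ reaches $\theta|I_u|$, the node is *frozen*, and its later values of $y$ are zero.

- At a leaf $u$, for $c\in I_u$, draw a fresh uniform sign $\xi_c$. Set $y_{c+J}(u,1)=(\xi_c-1)/2$, and set $y_{c+J}(u,a)=(-\xi_c-1)/2$ for $a\ne1$.

Each outcome of the signs gives a fixed reward sequence. Expectations below are over the signs.

**Lemma 6.1.** *For every level $j$,*
$$\mathcal R(\mathcal A)\ge\frac{\gamma^J}{4\tau}\ \mathrm E\sum_{u\text{ of level }j}\Lambda_u.$$

*Proof.* Fix the signs. Let $\phi$ use a maximizing $\psi$ at each node of level $j$ and be the identity elsewhere. This does not change the probability of any node of level $j$ at any time. At every other state, the expected reward is $1/2$ with or without $\phi$. Hence
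$$\operatorname{Gain}(\phi)=\tfrac12(1-\gamma)\gamma^j\sum_{u\text{ of level }j}\Lambda_u.$$
Use $1-\gamma\ge1/(2\tau)$ and take expectations. □

The next lemma says that a node that is never frozen misroutes little mass. Define
$$W_u=\sum_{c\in I_u}w_c(u)\le|I_u|,\qquad\ell_u=W_u-\sum_iW_{ui}.$$
Thus $\ell_u$ is the total weight placed on actions $a\ne i$ during $I_{ui}$, summed over $i$.

**Lemma 6.2.** *If an internal node $u$ is never frozen, then $\ell_u\le2\varepsilon|I_u|$.*

*Proof.* First consider the weight placed on actions $a>i$ during $I_{ui}$. Let $\psi$ send all such actions to $i$ and fix the others. This map gains nothing in earlier subintervals, where all actions $a\ge i$ have the same reward. During $I_{ui}$ it gains $\varepsilon$ times the weight in question. The node is not frozen at the end of $I_{ui}$, so this weight is at most $\theta|I_u|/\varepsilon$.

Next, let $X$ be the weight placed on actions $a<i$ during $I_{ui}$, summed over $i$. The last action always has reward at least $-\varepsilon$. Sending every action to it therefore gains at least $X-\varepsilon W_u$. Hence $X\le(\theta+\varepsilon)|I_u|$.

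Together these give
$$\ell_u\le\Big(\frac{(|A|-1)\theta}\varepsilon+\theta+\varepsilon\Big)|I_u|\le2\varepsilon|I_u|.\qquad\square$$

*Proof of Theorem 6.1.* Suppose first that, at some internal level, the expected fraction of frozen nodes is at least $2\varepsilon$. A frozen node keeps its local regret, so at that level
$$\mathrm E\sum_u\Lambda_u\ge2\varepsilon\theta T_0=\frac{m|A|^J}{256|A|(J+1)^3}.\tag{10}$$

Otherwise, apply Lemma 6.2 to the nodes that are never frozen, and use $\ell_u\le|I_u|$ for the rest. Each internal level has $\mathrm E\sum_u\ell_u\le4\varepsilon T_0$. The root has $W_u=T_0$, so
$$\mathrm E\sum_{u\text{ leaf}}W_u\ge(1-4\varepsilon J)T_0\ge T_0/2.$$

At a leaf $u$, consider the constant maps to actions $1$ and $2$. Both $w_c(u)$ and $\pi_{c+J}$ are determined before $\xi_c$ is drawn, so each map has expected gain zero. The difference of their gains is
$$Z_u=\sum_{c\in I_u}\xi_cw_c(u).$$
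Hence $\mathrm E\Lambda_u\ge\frac12\mathrm E|Z_u|$.

Now let $u$ be a uniformly random leaf. The martingale $Z_u$ has $m$ conditionally symmetric increments, each bounded by $1$. Therefore
$$\mathrm EZ_u^4\le\sum_{i=1}^m\big(6(i-1)+1\big)\le3m^2,\qquad\mathrm EZ_u^2=\mathrm E\sum_{c\in I_u}w_c(u)^2\ge\frac{(\mathrm EW_u)^2}m\ge\frac m4.$$
Hölder's inequality gives $\mathrm E|Z_u|\ge(\mathrm EZ_u^2)^{3/2}/(\mathrm EZ_u^4)^{1/2}\ge\sqrt m/14$. It follows that
$$\mathrm E\sum_{u\text{ leaf}}\Lambda_u\ge|A|^J\sqrt m/28.\tag{11}$$

One of (10) and (11) holds. Using $m\ge\sqrt m$, $m\ge T/(4|A|^J)$, and Lemma 6.1, we obtain in either case
$$\mathcal R(\mathcal A)\ge\frac{\gamma^J\sqrt{|A|^JT}}{2048\,\tau|A|(J+1)^3}.$$
If $\tau\ln|A|\le2$, take $J=0$. Otherwise take the largest $J$ with $2|A|^J\le N$. Then $|A|^J>N/(2|A|)$, $\gamma^J=(|A|^J)^{-1/p}\ge N^{-1/p}$, and $J+1\le\log_2N$. Substituting proves the theorem. □

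## 7. Conclusions and open problems.

Mixing is enough to remove the number of states from swap regret bounds. Against fixed policies, slower mixing costs only a multiplicative factor. Against swaps, it changes the exponent of $T$ once $\tau\ln|A|>2$, and Theorems 5.1 and 6.1 determine this exponent.

Three questions remain. First, can the optimal exponent be reached in polynomial time without restarts? Second, what are the correct polynomial factors in $\tau$ and $|A|$? Third, does hidden randomness help? Our lower bound uses the model of [8], in which the policy $\pi_t$ is determined by past rewards. It does not cover an agent that draws $\pi_t$ secretly against an oblivious adversary.
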